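# Does one moment of the excess-of-loss payment determine the claim distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a non-negative claim size with tail quantile function $U$. For a real $\beta\ge1$ with $E X^\beta<\infty$, let $\Pi_\beta(p)=E(X-U(1/p))_+^\beta$ be the $\beta$-th moment of the reinsurer's payment at retention $U(1/p)$. We ask whether the single curve $\Pi_\beta(p)$, $0<p<1$, determines the law of $X$ up to a shift. It always does when $1\le\beta\le5$. For every $\beta\ge8$ we construct two discrete heavy-tailed claims that have the same curve and are not shifts of each other. For every $\beta$, uniqueness holds once $X$ has a finite moment of sufficiently high order. The critical order is asymptotically equivalent to $\frac{\ln 3}{4}\beta\,(2/\sqrt3)^{\beta-1}$ as $\beta\to\infty$. Whether extra moments are needed for $5<\beta<8$ is left open.

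## 1 Introduction

In excess-of-loss reinsurance, the reinsurer pays $(X-u)_+$ on a claim $X\ge 0$, where $u$ is the retention. Many premium principles are built from moments of this payment; see Albrecher et al. (2017). For extreme layers it is convenient to specify the retention by an exceedance probability $p$. One then takes $u=U(1/p)=\inf\{x:\overline F(x)\le p\}$, where $\overline F=1-F$ is the survival function of $X$. Goegebeur et al. (2022) consider the resulting quantity
$$\Pi_\beta(p):=E\big(X-U(1/p)\big)_+^\beta,\qquad p\in(0,1).$$
For Pareto-type claims and $\beta=1,2$, they express it through the conditional tail moments $\theta_{p,\beta}=E(X^\beta\mid X>U(1/p))$, expand it as $p\downarrow0$, and estimate it. We call $\Pi_\beta$ the *premium curve of order $\beta$*.

This paper concerns the inverse problem. The curve does not change when a constant is added to $X$. We therefore call a claim $X\ge0$ with $EX^\beta<\infty$ *$\beta$-determined* if every non-negative claim with the same curve is distributed as $X+c$ for some real $c$. Which claims are $\beta$-determined?

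Two neighbouring problems are linear and easy. The function $u\mapsto E(X-u)_+^\beta$ is a fractional integral of $\overline F$, and for continuous $F$ the derivative of $p\,\theta_{p,\beta}$ is $U^\beta(1/p)$. The premium curve does not reveal the retentions at which the moments were computed, and its inversion is a nonlinear problem.

Orders one and two are elementary. The curve $\Pi_1$ is the excess wealth, or right spread, transform of Fernández-Ponce et al. (1998) and Shaked and Shanthikumar (1998). For continuous $Q(p)=U(1/p)$ one has $d\Pi_1=-p\,dQ$ and $d(\Pi_1^2)=p\,d\Pi_2$. Higher orders appear as quantile-based partial moments in Nair et al. (2013). Two consecutive orders determine $dQ$ through $d\Pi_\beta=-\beta\,\Pi_{\beta-1}\,dQ$.

For a single higher order, the closest results we know come from integral and differential equations. For bounded claims, the problem is one of uniqueness of the non-trivial solution of a nonlinear Abel–Volterra equation; see Mydlarczyk (1991) and Arias et al. (2010). For an integer $\beta$ and a curve proportional to a power of $p$, the function $E(X-u)_+^\beta$ solves an Emden–Fowler equation of order $\beta$. Blow-up solutions of that equation have power asymptotics in orders up to four; see the review in Astashova (2019). Log-periodic solutions were found by Kozlov (1999) in large orders, by Astashova (2013) in orders 12 to 14, and by Astashova and Vasilev (2018) in every order from 12 on. In our language, they show that some Pareto law is not $\beta$-determined when $\beta\ge12$ is an integer.

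We allow arbitrary distributions and real orders. We prove uniqueness for $\beta\le5$ and give counterexamples for all $\beta\ge8$. Our main result is that a finite number of moments always restores uniqueness, together with the exact asymptotics of that number. None of the results quoted above is used in the proofs.

Section 2 treats the low orders. Section 3 contains the counterexamples and the critical moment order. All proofs are in Section 4. Throughout, $m:=\beta-1$ and $\vartheta:=\sqrt3/2$.

## 2 Premium curves of low order

We first put two claims with the same curve on one probability space, using the value of the moment as the coordinate.

**Lemma 2.1** *Let $\beta\ge1$, and let $X_0,X_1\ge0$ have the same finite premium curve of order $\beta$. For $v>0$ let $x_i(v)$ be the solution of $E(X_i-x_i(v))_+^\beta=v$, and let $x_i(0)$ be the right endpoint of $X_i$. Then there is a random variable $Z\ge0$ such that $X_i$ is distributed as $x_i(Z)$ for $i=0,1$. Moreover,*
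$$\frac1\beta\le\frac{x_1(v)-x_1(v')}{x_0(v)-x_0(v')}\le\beta,\qquad 0<v<v'.$$

Thus the curve always fixes distances between quantiles up to a factor $\beta$. In particular, it decides which moments are finite. For low orders the factor can be removed.

**Theorem 2.1** *If $1\le\beta\le5$, then every $X\ge0$ with $EX^\beta<\infty$ is $\beta$-determined.*

No continuity or regular variation is assumed here.

## 3 Premium curves of high order: counterexamples and the critical moment

Our counterexamples are perturbed St Petersburg laws. Take $\Lambda>1$, $0<r<\Lambda^{-\beta}$ and $0<b<(\Lambda-1)/(\Lambda+1)$, and set
$$X_\pm:=\Lambda^{J}\big(1\pm b(-1)^J\big),\qquad \Pr(J=j)=(1-r)r^j,\quad j\ge0. \tag{1}$$
Both claims are increasing functions of $J$. Their quantiles differ by $2b(-\Lambda)^j$, so neither law is a shift of the other. They have a finite moment of order $\alpha$ exactly when $\alpha<\ln(1/r)/\ln\Lambda$.

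**Lemma 3.1** *Let $\beta>1$, $\Lambda>1$ and $0<r_0<\Lambda^{-\beta}$. Suppose that*
$$R:=\sum_{i\ge1}r_0^i(\Lambda^i-1)^m\big((-\Lambda)^i-1\big)>0 .$$
*Then there are $r\in(0,r_0)$ and $b>0$ for which $X_+$ and $X_-$ have the same premium curve of order $\beta$.*

**Theorem 3.1** *For every real $\beta\ge8$, some pair of the form (1) has a common premium curve of order $\beta$.*

For such a pair, the ratio of the quantiles alternates between $(1+b)/(1-b)$ and its reciprocal. The curve therefore does not even determine extreme quantiles up to asymptotic equivalence.

We next ask how light the tail must be to exclude this. Define
$$\alpha^*(\beta):=\inf\{\alpha\ge\beta:\ \text{every } X\ge0 \text{ with } EX^\alpha<\infty \text{ is } \beta\text{-determined}\}.$$
The theorems above give $\alpha^*(\beta)=\beta$ for $\beta\le5$ and $\alpha^*(\beta)>\beta$ for $\beta\ge8$.

The upper bound on $\alpha^*$ comes from a Markov chain. Let $F$ be a distribution function on $\mathbb R$ with right endpoint $x^*$ and $\int x_+^m\,dF<\infty$. For $u<x^*$ put
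$$V(u):=\int(x-u)_+^m\,F(dx),\qquad P(u,dx):=\frac{(x-u)_+^m}{V(u)}\,F(dx). \tag{2}$$
Infinitesimal displacements of the claim that preserve $\Pi_\beta$ are harmonic functions of this increasing chain. The next lemma shows that the chain forgets its starting point at a rate that does not depend on $F$.

**Lemma 3.2** *For each $m\ge1$ there is $c=c(m)\in(0,1)$ with the following property. Let $F$ be as above and $y_*<x^*$. Let $h$ be measurable on $(y_*,\infty)$ with $|h|\le H$, where $H$ is non-decreasing and $B:=\int H\,dP(y_*,\cdot)<\infty$. Let $G(u)$ be the expected value of $h$ at the first position beyond $y_*$ of the chain started at $u$. Then*
$$|G(u)-G(u')|\le6B\left(\frac{V(y_*)}{V(u)}\right)^{c},\qquad u'\le u\le y_* .$$
*The constants can be chosen so that $c(m)\sim4\vartheta^m/(m\ln3)$ as $m\to\infty$.*

This rate matches the family (1), including the constant.

**Theorem 3.2** *We have $\alpha^*(\beta)<\infty$ for every $\beta\ge1$, and*
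$$\alpha^*(\beta)\sim\frac{\ln3}{4}\,\beta\left(\frac2{\sqrt3}\right)^{\beta-1}\qquad\text{as }\beta\to\infty .$$

The base $2/\sqrt3$ is the square root of the cross-ratio $4/3$ of four equally spaced points. A Pareto-type claim with extreme value index $\gamma$ has all moments of order below $1/\gamma$, so the following is immediate.

**Corollary 3.1** *A non-negative claim with all moments finite is $\beta$-determined for every $\beta\ge1$. A non-negative Pareto-type claim is $\beta$-determined if $\gamma<1/\alpha^*(\beta)$.*

Two questions are not settled here. We do not know whether every claim with $EX^\beta<\infty$ is $\beta$-determined when $5<\beta<8$. Also, the laws (1) are not of Pareto-type, so we do not claim that the bound on $\gamma$ is sharp within that class.

## 4 Proofs

We use two properties of the kernel (2) for $m\ge1$. First, for $u<u'$ the ratio $(x-u')_+^m/(x-u)^m$ is non-decreasing in $x>u$, so $P(u,\cdot)$ increases stochastically with $u$. Second, Jensen's inequality gives
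$$\int\frac{(x-y)_+}{x-u}\,P(u,dx)\le\left(\frac{V(y)}{V(u)}\right)^{1/m},\qquad u<y<x^*. \tag{3}$$

### Proof of Lemma 2.1

The function $S_i(u)=E(X_i-u)_+^\beta$ is a convex decreasing bijection from $(-\infty,x_i(0))$ onto $(0,\infty)$. For $v>0$ and $p\in(0,1)$,
$$\overline F_i(x_i(v))\le p\iff U_i(1/p)\le x_i(v)\iff\Pi_\beta(p)\ge v .$$
Hence $f(v):=\overline F_i(x_i(v))=\Pr(S_i(X_i)<v)>0$ does not depend on $i$. So $S_0(X_0)$ and $S_1(X_1)$ have a common law, which we take as the law of $Z$. From now on we write $X_i=x_i(Z)$.

If $\beta=1$, then $x_i'=-1/f$ almost everywhere for both $i$, and we are done. Let $\beta>1$ and put
$$w_i(v):=E(X_i-x_i(v))_+^m,\qquad\text{so that}\qquad x_i'=-\frac1{\beta w_i}.$$
Drop the index $i$. Write $u=x(v)$, $w=w(v)$ and $W(x)=E[(X-u)^m;X\ge x]$. For $x>u$,
$$(x-u)W(x)\le S(u)-S(x)\le\beta w\,(x-u).$$
The upper bound is convexity. The lower bound follows from $a^\beta-(a-d)^\beta\ge d\,a^m$ for $0\le d\le a$.

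Raise these inequalities to the power $m$ and integrate over $x>u$ against $F$. Under $P(u,\cdot)$, the variable $W(x)/w$ is stochastically at least uniform on $(0,1)$. Therefore
$$w^\beta/\beta\le E(v-Z)_+^m\le\beta^m w^\beta .$$
(This is modelled on Mydlarczyk's a priori estimates for Abel–Volterra equations.) The middle term is the same for both claims, so $1/\beta\le w_0/w_1\le\beta$. Since $x_1'/x_0'=w_0/w_1$, the lemma follows. ∎

### Proof of Theorem 2.1

Lemma 2.1 covers $\beta=1$. Let $\beta>1$, keep the notation above, and set
$$\sigma:=w_0/w_1=x_1'/x_0',\qquad K:=\sup_{v>0}\max(\sigma,1/\sigma)\le\beta .$$
We must show that $K=1$.

*Step 1: $m<3$.* On $\{Z<v\}$ put $Y_i=x_i(Z)-x_i(v)$, so that $1/K\le Y_1/Y_0\le K$. By Fubini's theorem, $w_i$ is locally absolutely continuous and
$$(w_i^2)'(v)=\frac{2m}\beta\,E[Y_i^{m-1};Z<v]\quad\text{a.e.},\qquad w_i(0+)=0. \tag{4}$$
Integrating gives $K^2\le K^{|m-1|}$. Hence $K=1$ if $0<m<3$.

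*Step 2: a delay inequality for $3\le m\le4$.* Use $\tau=\ln w_0(v)\in\mathbb R$ as the variable. Then $\sigma$ is a $C^1$ function of $\tau$. Let $\tilde E$ denote expectation under the probability with weight proportional to $Y_0^{m-1}1_{\{Z<v\}}$. By (4) and Jensen's inequality,
$$\sigma^{-2}-\sigma^{-3}\sigma'=\frac{d(w_1^2)}{d(w_0^2)}=\tilde E\big[(Y_1/Y_0)^{m-1}\big]\ge\Phi^{m-1},\qquad\Phi:=\tilde E[Y_1/Y_0].$$

The ratio $Y_1/Y_0$ is the average of $\sigma$ over the interval $(u,X_0)$, where $u=x_0(v)$. Thus $\Phi(\tau)=\tilde E\,\sigma(\tau-\Theta)$, where $\tau-\Theta$ is the coordinate of a uniform point of that interval. If $y>u$ has coordinate $\tau-t$, the probability that $\Theta>t$ equals $\tilde E[(X_0-y)_+/(X_0-u)]$. The integrand increases with $X_0$, so replacing the weight $Y_0^{m-1}$ by $Y_0^m$ can only increase this expectation. By (3), it is at most $e^{-t/m}$. We have shown that
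$$\sigma'\le\sigma(1-\sigma^2\Phi^{m-1}),\qquad\Phi(\tau)=\tilde E\,\sigma(\tau-\Theta), \tag{5}$$
where $\Theta$ is stochastically smaller than an exponential variable with mean $m$.

*Step 3: the height of an excursion.* The idea is that of Yorke's (1970) estimates for delay equations. Fix $\tau_1$ with $\sigma(\tau_1)>1$. For $\tau\le\tau_1$ set
$$s(\tau):=\min_{[\tau,\tau_1]}\sigma,\qquad\psi(\tau):=\frac1m\int_0^\infty s(\tau-t)e^{-t/m}\,dt .$$
Both functions are non-decreasing and tend to the same limit $k\ge1/K$ at $-\infty$. Also $\psi\le s$, $\psi\le\Phi$ and $\psi'=(s-\psi)/m$. The function $s$ is locally Lipschitz. Almost everywhere, either $s'=0$, or $s=\sigma$ and $s'=\sigma'$. So (5) gives
$$s'\le s\,(1-s^2\psi^{m-1})_+ . \tag{6}$$

If $k>1$, then (5) gives $\sigma'\le1-k^\beta<0$ on $(-\infty,\tau_1]$, which is impossible since $\sigma\le K$. If $k=1$, then (6) gives $s\equiv1$, contrary to $\sigma(\tau_1)>1$. Hence $k<1$. Let $\tau_2$ be the largest $\tau\le\tau_1$ with $s^2\psi^{m-1}\le1$. By (6), $s(\tau_2)=\sigma(\tau_1)$. On $(-\infty,\tau_2]$ we can write
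$$(1/s)'=-1/s+s\psi^{m-1}+\chi,\qquad\chi\ge0 .$$

Define
$$A_1:=1/s-\psi^m,\qquad A_2:=\beta\psi/s-1-m\psi^\beta,\qquad I:=A_2^m/A_1^\beta .$$
Direct differentiation gives $A_1'=-A_1+\chi$ and $A_2'=-(\beta/m)A_2+\beta\psi\chi$. The limits of $A_1$ and $A_2$ at $-\infty$ are $(1-k^\beta)/k$ and $m(1-k^\beta)$, so both functions stay positive up to $\tau_2$. Furthermore,
$$(\ln I)'=\frac{\beta\chi\,(1-\psi/s)}{A_1A_2}\ge0 .$$
Consequently $I(\tau_2)\ge m^m/(k^{-\beta}-1)\ge m^m/(K^\beta-1)$.

Now keep $s=\sigma(\tau_1)$ fixed and raise $\psi$ from $\psi(\tau_2)$ to $s^{-2/(m-1)}$. Along the way $A_1$ stays positive, and
$$\partial_\psi\ln I=\frac{m\beta\,(s^{-2}-\psi^{m-1})}{A_1A_2}\ge0 .$$
So $I$ increases and $A_2$ stays positive too. Put $t=s^{\beta/(m-1)}>1$. At the endpoint,
$$A_2=(1-1/t)(m/t-1),\qquad I=\frac{(m-t)^m}{t-1}.$$
It follows that $t<m$ and $t-1\le(K^\beta-1)(1-t/m)^m$. Since $m\le4$,
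$$\sigma(\tau_1)^\beta-1=t^{m-1}-1\le(K^\beta-1)(1+t+t^2)(1-t/4)^4\le\tfrac{243}{256}\,(K^\beta-1).$$
The last step uses that $(1+t+t^2)(1-t/4)^4$ decreases on $[1,4]$.

Exchanging the two claims gives the same bound for $1/\sigma$. Hence $K^\beta-1\le\frac{243}{256}(K^\beta-1)$, and $K=1$. ∎

### Proof of Lemma 3.1

Put
$$\Psi(r,b):=\sum_{i\ge1}r^i\big(\Lambda^i-1+b((-\Lambda)^i-1)\big)^\beta .$$
For $r^{j+1}\le p<r^j$, the retention $U(1/p)$ of either claim is its atom of index $j$. The curve of $X_\pm$ there equals
$$(1-r)(r\Lambda^\beta)^j\,\Psi\big(r,\pm(-1)^jb\big).$$
The two curves therefore agree for all $p$ as soon as $\Psi(r,b)=\Psi(r,-b)$.

Since $\partial_b\Psi(r_0,0)=\beta R>0$, we can fix a small $b>0$ with $\Psi(r_0,b)>\Psi(r_0,-b)$. For small $r$ the term $i=1$ dominates, and the inequality is reversed. By continuity, equality holds at some $r\in(0,r_0)$. ∎

### Proof of Theorem 3.1

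Write $q=1/\Lambda$, $t=r_0\Lambda^\beta$ and $c_i=(1-q^i)^m$. Then $R=\sum_{i\ge1}t^ic_i((-1)^i-q^i)$. As $t\uparrow1$, this tends to
$$R_1=-\frac12+\sum_{i\ge1}(-1)^{i+1}(1-c_i)-\sum_{i\ge1}q^ic_i .$$
By Lemma 3.1 it suffices to find $q$ with $R_1>0$. The numbers $1-c_i$ decrease to zero, so the alternating series is bounded below by each of its even partial sums.

For $7\le m\le12$, take $q=1/5$ and keep four terms. This gives
$$R_1\ge\phi(m):=-0.502-1.2\,(0.8)^m+(0.96)^{m+1}-1.008\,(0.992)^m+(0.9984)^m .$$
On this interval,
$$\phi''\le-1.2(\ln0.8)^2(0.8)^{12}+(\ln0.96)^2+(\ln0.9984)^2<-0.002 .$$
With terms rounded to six decimals,
$$\phi(7)\approx-0.502-0.251658+0.721390-0.952889+0.988854>0.003,$$
$$\phi(12)\approx-0.502-0.082463+0.588201-0.915378+0.980968>0.06 .$$
By concavity, $\phi>0$ on $[7,12]$.

For $m\ge12$, take $q=1.8/m\le0.15$ and keep two terms. Since $c_1\le e^{-1.8}$ and $1-c_2\le mq^2$,
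$$R_1\ge\frac12-(1+q)e^{-1.8}-mq^2-\frac{q^2}{1-q}\ge0.5-0.191-0.27-0.027>0 .\qquad∎$$

### Proof of Lemma 3.2

*Step 1: reduction to one window.* Write $k(u,x)=(x-u)_+^m/V(u)$. For $u\le y<x^*$ we have $P(u,(y,\infty))\ge V(y)/V(u)$, so the number of steps needed to pass $y$ has a geometric tail.

For $y\le y_*$, let $\mathcal K_y$ be the cone of finite functions on $[y,\infty)$ of the form
$$\omega(x)=\omega(y)+\int_y^x(t-y)^{m-1}\varrho(t)\,dt,$$
where $\omega(y)\ge0$ and $\varrho\ge0$ is non-increasing. Let $\mathcal M_y$ be the set of probability measures $\omega\,dF$ on $(y,\infty)$ with $\omega\in\mathcal K_y$. The definition gives three facts.

1. The cone $\mathcal K_y$ is closed under mixtures and under $\omega\mapsto\omega-\omega(y)$. For $u\le y$, it contains the restrictions of $k(u,\cdot)$ and of all members of $\mathcal K_u$.
2. For $\omega\in\mathcal K_y$, the ratio $\omega(x)/(x-y)^m$ is non-increasing. Hence every law in $\mathcal M_y$ is stochastically smaller than $P(y,\cdot)$.
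3. Start the chain at $u\le y$, or with an initial law in $\mathcal M_u$. By fact 1, the law of its first position beyond $y$ belongs to $\mathcal M_y$.

Extend $G$ by $G=h$ on $(y_*,\infty)$, and put $\mathcal J_y=\{\int G\,d\mu:\mu\in\mathcal M_y\}$. By fact 3 and the strong Markov property, these intervals increase with $y$, and $G(u)\in\mathcal J_y$ for $u\le y$. By fact 2, the length $|\mathcal J_{y_*}|$ is at most $2B$.

It suffices to find $L\ge1$ and $\delta\in(0,1)$, depending only on $m$, such that
$$|\mathcal J_{y_0}|\le(1-\delta)|\mathcal J_{y_1}|\quad\text{whenever } y_0<y_1\le y_*\text{ and } V(y_0)=e^LV(y_1). \tag{7}$$
Iterating (7) then proves the lemma with $c=\delta/L$.

Suppose that (7) fails. After an affine change of $G$, the closure of $\mathcal J_{y_1}$ is $[0,1]$. Put $D^+=1-G$ and $D^-=G$. Then
$$D^\pm\ge0\ \text{ on }(-\infty,y_1],\qquad\int_{(y,\infty)}D^\pm\omega\,dF\ge0\quad(\omega\in\mathcal K_y,\ y\le y_1), \tag{8}$$
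and there are $\mu^+,\mu^-\in\mathcal M_{y_0}$ with
$$\int D^+d\mu^++\int D^-d\mu^-<\delta. \tag{9}$$
Set $T(x)=\ln(V(y_0)/V(x))$, with $T=\infty$ from $x^*$ on, and set $M=m\ln(m/\delta)$. In Step 4 we choose $L$, $\delta$, a number $\eta$ and an integer $N_0\ge5$ such that
$$L\ge15M,\qquad0<\eta\le1/10,\qquad8N_0\delta\le\eta^2. \tag{10}$$

*Step 2: long jumps are rare.* For $y\in[y_0,y_1]$, let $\omega_y^\pm\,dF$ be the law of the first position beyond $y$ of the chain with initial law $\mu^\pm$. These two laws also satisfy (9). Split $\omega^\pm_y$ into the constant $\omega_y^\pm(y)$ and a member of $\mathcal K_y$. By (8) and $D^++D^-=1$, at least one sign satisfies
$$\omega^\pm_y(y)\,\overline F(y)\le\delta .$$

Take that sign, drop it from the notation, and let $y'\ge y_0$ satisfy $T(y)=T(y')+M$. We have $\omega_{y'}(y)\le\omega_y(y)$. For $x>y$, fact 2 gives
$$\omega_{y'}(x)-\omega_{y'}(y)\le\omega_{y'}(x)\Big[1-\Big(\frac{y-y'}{x-y'}\Big)^m\Big]\le m\,\omega_{y'}(x)\,\frac{x-y}{x-y'} .$$
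Integrating, and using fact 2 and (3), we get
$$\int_{(y,\infty)}\omega_{y'}\,dF\le\delta+me^{-M/m}=2\delta .$$
So one of the two chains visits $(y',y]$ with probability at least $1-2\delta$.

Now let $0\le T(u)\le L-3M$, and take the three consecutive intervals of $T$-length $M$ that follow $u$. The same chain serves for two of them, and it visits both with probability at least $1-4\delta$. On that event, the step from its first position in the earlier interval does not pass the end of the third. Since $P$ is stochastically increasing,
$$P\big(u,\{T>T(u)+3M\}\big)\le4\delta. \tag{11}$$
By fact 2, the same bound holds for every law in $\mathcal M_u$.

*Step 3: an interlaced sequence.* Put $D_j=D^+$ for even $j$ and $D_j=D^-$ for odd $j$. Let $E_j=\{x\le y_1:D_j(x)\le\eta\}$. Then $D_j\ge1-\eta$ on $E_{j\pm1}$.

By (8) and (11), there is $u_1>y_0$ with $T(u_1)\le3M$ and $D_1(u_1)\le(1-4\delta)^{-1}\int D^-d\mu^-$. We shall construct further points $u_2<u_3<\cdots$. Write $P_j=k_j\,dF$, where
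$$k_{-1}=0,\qquad k_0=\omega^+_{u_1}1_{(u_1,\infty)},\qquad k_j=k(u_j,\cdot)\quad(j\ge1).$$
Put $d_j=\int D_j\,dP_j$, which equals $D_j(u_j)$ for $j\ge1$. By (9), $d_0+d_1\le\delta/(1-4\delta)$.

Suppose that $u_1<\dots<u_{i+1}$ have been chosen, where $0\le i\le N_0-2$. Suppose also that $T(u_{i+1})\le L-3M$ and that $d_j\le2\delta$ for $j\le i+1$. Define
$$B_i:=\{x\in E_i:\ T(x)\le T(u_{i+1})+3M,\ \ k_i(x)>\max(k_{i-1}(x),k_{i+1}(x))\}.$$
The ratio $k_{j+1}/k_j$ is non-decreasing where $k_j>0$. Hence $B_j$ lies entirely to the left of $B_{j+1}$. Also $B_0\subset(u_1,\infty)$.

By (8) and Markov's inequality,
$$P_i\big((-\infty,y_1]\setminus E_i\big)\le\frac{d_i}\eta,\qquad P_i\big(E_i\cap\{k_i\le k_{i\pm1}\}\big)\le P_{i\pm1}(E_i)\le\frac{2\delta}{1-\eta}.$$
Together with (11), this gives $P_i(B_i)\ge1-\kappa$, where $\kappa:=8\delta/\eta\le\eta/N_0$.

Choose $u_{i+2}\in B_i$ at which $D_i+(1-\eta)(k_{i-1}+k_{i+1})/k_i$ does not exceed its $P_i$-average over $B_i$. Then $u_{i+2}>u_{i+1}$. Let $\ell_i$ be the value of $(k_{i-1}+k_{i+1})/k_i$ at $u_{i+2}$. For each $0\le j\le i$, this choice gives
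$$(1-\kappa)\big[d_{j+2}+(1-\eta)\ell_j\big]\le\int_{B_j}D_j\,dP_j+(1-\eta)\big[P_{j-1}(B_j)+P_{j+1}(B_j)\big].$$
The sets $B_j$ are disjoint. So (8) gives, for $0\le j\le i+1$,
$$\int_{B_j}D_j\,dP_j+(1-\eta)\big[P_j(B_{j-1})+P_j(B_{j+1})\big]\le d_j,$$
where sets with an index outside $\{0,\dots,i\}$ are read as empty. Summing both families of inequalities yields
$$(1-\kappa)\Big[d_{i+2}+(1-\eta)\sum_{j=0}^i\ell_j\Big]\le d_0+d_1+\kappa\sum_{j=2}^{i+1}d_j\le\delta\Big(\frac1{1-\eta}+2\eta\Big).$$
Hence $d_{i+2}\le2\delta$, so the induction continues. We also obtain $\sum_{j\le i}\ell_j\le(1+7\eta)\delta$.

Stop at the first $N$ with $N=N_0$ or $T(u_N)>L-3M$. Consecutive values $T(u_j)$ differ by at most $3M$, so $N\ge5$. Put $n=N-3$. For $1\le j\le n$, define positive numbers $a_j,b_j$ by
$$a_j^m=\frac{k_{j+1}}{k_j}(u_{j+2}),\qquad b_j^m=\frac{k_j}{k_{j+1}}(u_{j+3}).$$
These are distinct terms of $\sum\ell_j$. Therefore
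$$\sum_{j=1}^n(a_j^m+b_j^m)\le(1+7\eta)\delta. \tag{12}$$
Let $g_j=(u_{j+1}-u_j)/(u_{j+2}-u_j)\in(0,1)$. The form of the kernel gives
$$a_j=(1-g_j)\,e^{(T(u_{j+1})-T(u_j))/m},\qquad a_jb_j=1-g_j(1-g_{j+1}). \tag{13}$$
The product $a_jb_j$ is a cross-ratio of $u_j,\dots,u_{j+3}$ and does not involve $F$. The numbers $g_j(1-g_{j+1})$ form a chain sequence in the sense of Wall (1948). Step 4 exploits the classical fact that such a sequence cannot stay uniformly above $1/4$.

*Step 4: choice of the parameters.* For arbitrary $m\ge1$, take
$$\eta=1/10,\qquad N_0=5,\qquad\delta=\min(1/4000,\,2^{-m/2}),\qquad L=15M .$$
Then (10) holds and $n=2$. Since $g_1(1-g_2)\,g_2(1-g_3)\le1/4$, we have $a_jb_j\ge1/2$ for $j=1$ or $j=2$. For that $j$, $a_j^m+b_j^m\ge2\cdot2^{-m/2}\ge2\delta$, contradicting (12). This proves (7) for every $m\ge1$.

For the asymptotic rate, fix $\varepsilon\in(0,1)$ and take
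$$\eta=\frac1m,\qquad L=m^4,\qquad N_0=\lceil m^4\rceil,\qquad\delta=(1-\varepsilon)\,\frac{4L\vartheta^m}{m\ln3}.$$
Then $M=O(m^2)$, and (10) holds for large $m$. Either stopping rule gives $1/n=O(m^{-2})$. All error terms below are uniform in $F$.

By (12), $a_j,b_j\le\vartheta+o(1)$. So (13) gives $g_j(1-g_{j+1})\ge1/4-\zeta$ for $j\le n$, where $0\le\zeta=o(1)$. In particular, $g_j\ge1/5$ and $g_{j+1}\le4/5$ for $j\le n$. Moreover,
$$g_j-g_{j+1}\ge\frac{(g_j-1/2)^2-\zeta}{g_j}\ge(g_j-1/2)^2-5\zeta .$$
Summing gives $\sum_{j\le n}(g_j-1/2)^2\le1+5\zeta n=o(n)$. The first identity in (13) now yields
$$T(u_{n+1})-T(u_2)=m\sum_{j=2}^n\ln\frac{a_j}{1-g_j}\le mn\Big(\frac{\ln3}2+o(1)\Big).$$
If $T(u_N)>L-3M$, the left side is at least $L-15M$. Hence
$$n\ge(1-o(1))\,\frac{2L}{m\ln3}. \tag{14}$$
If instead $N=N_0$, then (14) is trivially true.

Finally, put $s_j=(1+g_j-g_{j+1})/2$. Then $s_j\ge\sqrt{g_j(1-g_{j+1})}$, so $s_j\in[2/5,1]$. By telescoping, the average of $s_1,\dots,s_n$ is at most $1/2+1/(2n)$. For $m\ge8$, the function $(1-s^2)^{m/2}$ is decreasing and convex on $[2/5,1]$. By (13), Jensen's inequality and (14),
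$$\sum_{j=1}^n(a_j^m+b_j^m)\ge2\sum_{j=1}^n(1-s_j^2)^{m/2}\ge2n\vartheta^m\big(1-O(m/n)\big)\ge\frac{1-o(1)}{1-\varepsilon}\,\delta .$$
This contradicts (12) for large $m$. Thus $c=(1-\varepsilon)\,4\vartheta^m/(m\ln3)$ is admissible for all large $m$. Letting $\varepsilon$ tend to zero slowly with $m$ completes the proof. ∎

### Proof of Theorem 3.2

*Lower bound.* Fix $\varepsilon>0$. Take $r_0=3^{-m/2}$ and $\ln\Lambda=(2+\varepsilon)\vartheta^m$, so that $r_0<\Lambda^{-\beta}$ for large $m$. In the notation of Lemma 3.1,
$$\frac R{r_0^2(\Lambda^2-1)^m}=\sum_{i\ge1}\Big(3^{(2-i)/2}\,\frac{\Lambda^i-1}{\Lambda^2-1}\Big)^m\big((-\Lambda)^i-1\big).$$
Since $m\ln\Lambda\to0$, the terms $i=1$ and $i=3$ are each $-2\vartheta^m(1+o(1))$. The term $i=2$ is at least $(4+2\varepsilon)\vartheta^m$, and the other even terms are positive. The odd terms with $i\ge5$ add up to $O(2^{-m})$, because $(\Lambda^i-1)/(\Lambda^2-1)\le(i/2)\Lambda^i$ and $\frac52\,3^{-3/2}<\frac12$.

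So $R>0$ for large $m$. Lemma 3.1 gives
$$\alpha^*(\beta)\ge\frac{\ln(1/r_0)}{\ln\Lambda}=\frac{m\ln3}{(4+2\varepsilon)\,\vartheta^m}.$$

*Upper bound.* By Theorem 2.1 we may assume $\beta>5$. We show that
$$\alpha^*(\beta)\le m+1/c(m). \tag{15}$$
With Lemma 3.2 and the lower bound, this proves the theorem.

Let $\alpha>m+1/c$ and $EX_0^\alpha<\infty$, and let $X_1\ge0$ have the same curve as $X_0$. Write $X_i=x_i(Z)$ and $f(v)=\Pr(Z<v)$ as before. By Lemma 2.1, $H:=X_0+X_1+1$ satisfies $EH^\alpha<\infty$. Fix $0<v_1<v_2$ and $0<v_0\le\min(1,v_1/2)$.

*Step 1: a path between the two claims.* For $\lambda\in[0,1]$ put $\xi_0=(1-\lambda)x_0+\lambda x_1$. Define $\xi_{j+1}=\xi_0$ on $[0,v_0)$. For $v\ge v_0$, define $\xi_{j+1}(v)$ by
$$E\big(\xi_j(Z)-\xi_{j+1}(v)\big)_+^\beta=v .$$
Convexity gives $E(\xi_0(Z)-\xi_0(v))_+^\beta\le v$, so $\xi_1\le\xi_0$. By induction, $\xi_j$ decreases in $j$. Also $\xi_j(v)\ge-(v/f(v_0))^{1/\beta}$ for $v\ge v_0$, because $\xi_j(Z)\ge0$ on $\{Z<v_0\}$. By dominated convergence, the limit $x_\lambda$ satisfies
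$$E\big(x_\lambda(Z)-x_\lambda(v)\big)_+^\beta=v,\qquad v\ge v_0. \tag{16}$$
The function $x_\lambda$ is strictly decreasing, by (16) and since $x_\lambda(v_0)\le\xi_0(v_0)$. For $\lambda=0,1$ it coincides with the original $x_0,x_1$.

*Step 2: the derivative along the path.* Consider the chain (2) for the law of $X_\lambda=x_\lambda(Z)$. Put $y_*=x_\lambda(v_0)$, so that $\{X_\lambda>y_*\}=\{Z<v_0\}$. On this event, regard $h=X_1-X_0$ and $H$ as functions of $X_\lambda$. Then $|h|\le H$ and $H$ is non-decreasing. Let $G_\lambda$ and $B$ be as in Lemma 3.2; Step 3 shows that $B<\infty$.

For $\lambda'\in[0,1]$ put $\Delta=x_{\lambda'}-x_\lambda$. Subtract the two versions of (16) and use the tangent inequality for $t\mapsto t_+^\beta$. This gives
$$E\big[(X_\lambda-x_\lambda(v))_+^m\,(\Delta(Z)-\Delta(v))\big]\le0,\qquad v\ge v_0 .$$
So $\Delta$ is superharmonic for the chain until it passes $y_*$. It is bounded on $[v_0,v]$, and it equals $(\lambda'-\lambda)h$ once the chain has passed $y_*$. Optional stopping yields
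$$x_{\lambda'}(v)-x_\lambda(v)\ge(\lambda'-\lambda)\,G_\lambda(x_\lambda(v)).$$
Thus $\lambda\mapsto x_\lambda(v)$ has a finite subgradient at every point of $[0,1]$. It is therefore convex and Lipschitz, and
$$x_1(v)-x_0(v)=\int_0^1G_\lambda(x_\lambda(v))\,d\lambda,\qquad v\ge v_0. \tag{17}$$

*Step 3: bounds uniform in $\lambda$ and $v_0$.* Let $y_*^-=\max(-y_*,0)$. Since $X_\lambda\ge0$ on $\{Z<v_0\}$ and $x_0(v_0)\ge-1$,
$$f(v_0)\,(y_*^-)^\beta\le v_0\le E[H^\beta;Z<v_0].$$
Jensen's inequality then gives $f(v_0)(y_*^-)^\alpha\le EH^\alpha$. Hence $\|(X_\lambda-y_*)_+\|_\alpha\le2\|H\|_\alpha$. By the inequalities of Jensen and Hölder,
$$B^{\alpha-m}\le\frac{E[H^{\alpha-m}(X_\lambda-y_*)_+^m]}{V(y_*)}\le\frac{2^mEH^\alpha}{V(y_*)},\qquad V(y_*)\le v_0^{m/\beta}.$$

Next put $d=x_\lambda(v_1/2)-x_\lambda(v_1)$. By (16), $f(v_1/2)\,d^\beta\le v_1$. By (16) and convexity, $v_1/2\le\beta\,d\,V(x_\lambda(v_1))$. So $V(x_\lambda(v_1))$ is bounded below by a positive constant independent of $\lambda$ and $v_0$.

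Apply Lemma 3.2 with $u=x_\lambda(v_1)$ and $u'=x_\lambda(v_2)$, and insert the result in (17). Since $\nu:=c-1/(\alpha-m)>0$, we obtain
$$\big|(x_1-x_0)(v_1)-(x_1-x_0)(v_2)\big|\le C\,v_0^{\,m\nu/\beta},$$
with $C$ independent of $v_0$. Letting $v_0\downarrow0$ shows that $x_1-x_0$ is constant. Hence $X_1$ is a shift of $X_0$, which proves (15). ∎
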